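\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tg}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{Int}
\numberwithin{equation}{section}

\title{Counting bridges: a uniform bound on time-optimal arcs\\ for planar analytic control-affine systems\\ with inputs in a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
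We study minimal time problems for real analytic control-affine systems in the plane, with any number of inputs ranging over a polytope, a compact subanalytic state constraint, and parameters in a compact set. We prove that two points that can be joined in minimal time $T$ are joined by an optimal trajectory made of at most $N(1+T)$ bang, singular and boundary arcs, where $N$ does not depend on the points or on the parameters. No genericity, controllability or Legendre--Clebsch condition is required. For one input, without state constraints or parameters, finiteness is a theorem of Sussmann. Our proof counts bridges, that is, pieces of trajectory that leave a curve and return to it. It combines o-minimality with the fact that strict minimizers cannot cross twice. For a compact subanalytic target and a bounded time horizon, we deduce that there is an optimal synthesis with a uniformly bounded number of analytic pieces and of prior-saturation points, and that the resulting partitions have finitely many topological types as the parameters vary. The results are applied to a fed-batch reactor and to the Bloch equation.
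\end{abstract}

\section{Introduction}

This paper deals with minimal time problems for control-affine systems
\begin{equation}\label{sys}
\dot x(t)=f(\lambda,x(t))+\sum_{j=1}^m u_j(t)\,g_j(\lambda,x(t)),\qquad u(t)\in U,\qquad x(t)\in K_\lambda\subset\R^2 .
\end{equation}
The vector fields are real analytic, $U$ is a convex polytope, and $\lambda$ is a parameter. The pairs $(\lambda,x)$ with $x\in K_\lambda$ form a compact subanalytic set.

The case of one input, without state constraints or parameters, is classical. Sussmann \cite{sus1,sus2,sus3} proved that, on compact sets and for bounded times, optimal trajectories can be chosen with a bounded number of bang and singular arcs, and he derived from this the existence of a regular synthesis. For generic smooth single-input systems, the singularities of the synthesis are classified and structurally stable \cite{piccoli,bp,bosc}. With several inputs, the planar results that we know of concern generic or explicit systems, see, {\it e.g.}, \cite{charlot,bbls}. In the driftless (sub-Finsler) case, it is asked in \cite{bbls} whether two points can always be joined by a piecewise smooth minimizer with a uniformly bounded number of pieces. In dimension three, chattering rules out a general theorem of Sussmann's type \cite{zb,agrachev}; see \cite{bs,sigalotti} for results under generic conditions in higher dimension.

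Our starting point is the work of Bayen and Cots \cite{bc} on saturated singular arcs (see also \cite{sj,bmm}). They give conditions under which an optimal trajectory has to quit a singular arc before the singular control reaches its bound. It does so at a {\it prior-saturation point}, along a bang arc called a {\it bridge}. They compute this point from a shooting equation, and prove under an invertibility condition that the bridge is tangent there to a switching curve. A synthesis can be assembled from such computations only if finitely many of them are needed. This cannot be read off from the singular locus. A saturation point is a zero of an explicit function of Lie brackets, whereas a prior-saturation point depends on where the bridge lands. Moreover, several bridges may occur \cite{br}, and the models contain parameters for which components of the singular locus merge or the Legendre--Clebsch condition fails. One may therefore ask whether bridges can accumulate when there are several inputs or a state constraint, and whether their number can blow up near a degenerate value of the parameters.

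We show that, for systems of the form \eqref{sys} and after a suitable choice among equally fast trajectories, neither happens.
\begin{itemize}
\item If $b$ can be reached from $a$ in minimal time $T$, then it is reached by an optimal trajectory with at most $N(1+T)$ bang, singular and boundary arcs. The constant $N$ is independent of $a$, $b$ and $\lambda$ (Theorem \ref{thm-main}).
\item For a compact subanalytic target and a bounded time horizon, there is an optimal synthesis with a uniformly bounded number of analytic pieces and of prior-saturation points. The minimal time function is subanalytic for each $\lambda$, and the partitions into pieces have finitely many topological types as $\lambda$ varies (Theorem \ref{thm-synthesis}).
\end{itemize}
As far as we know, the extensions to several inputs and to state constraints are new, and uniformity in the parameters is new even for one input. The constant $N$ is not explicit, and control sets other than polytopes are not treated.

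The proof uses no classification of singularities. Its main step shows that a trajectory with too many bridges over a curve gives rise, by o-minimality, to a continuous family of minimizers in which two bridges move along the curve. Neighbouring members of this family cross twice, which is impossible. Several ingredients come from earlier work. Subanalytic stratifications were brought into synthesis theory by Brunovsk\'y and Sussmann \cite{brunovsky,sus3}, and the clock form is classical \cite{hermes}. The non-crossing property of minimizers goes back to Morse \cite{morse} and underlies Aubry--Mather theory \cite{bangert}. Our rule for choosing among equally fast trajectories is a continuous analogue of the choice of leftmost shortest paths in planar graphs, see \cite{efl}.

Section \ref{sec-setting} describes the setting and the tools from tame geometry. In Section \ref{sec-local}, we obtain the local structure of optimal trajectories under two temporary hypotheses. In Section \ref{sec-bridges}, we count bridges, remove these hypotheses and prove the uniform bound. Section \ref{sec-synthesis} is devoted to the synthesis. In Section \ref{sec-examples}, we return to the two models of \cite{bc} and discuss the sharpness of the results.

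\section{Analytic families of minimal time problems}\label{sec-setting}

We write $a\cdot b$ for the inner product of $\R^2$ and set $a^\perp\coloneqq(-a_2,a_1)$, so that $a^\perp\cdot b=\det(a,b)$. The Lie bracket is $[X,Y]\coloneqq DY\,X-DX\,Y$, derivatives being taken with respect to $x$.

\subsection{Trajectories and Pontryagin's Principle}

The following assumption is in force in Sections \ref{sec-setting}--\ref{sec-synthesis}.

\begin{assumption}\label{hyp}
The set $U\subset\R^m$ is a compact convex polytope with vertices $u^1,\dots,u^r$. The set $\K\subset\R^d\times\R^2$ is compact and subanalytic. The maps $f,g_1,\dots,g_m$ are real analytic on a neighbourhood of $\K$, with values in $\R^2$.
\end{assumption}

Let $\Lambda$ be the projection of $\K$ on $\R^d$, and let $K_\lambda\coloneqq\{x\;;\;(\lambda,x)\in\K\}$. Fibres of other sets are denoted in the same way. A quantity is {\it uniformly bounded} if it is bounded by a constant that depends only on the data of Assumption \ref{hyp}. We set
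$$
X_i\coloneqq f+\sum_{j=1}^m u^i_j\,g_j,\qquad F_\lambda(x)\coloneqq\conv\{X_1(\lambda,x),\dots,X_r(\lambda,x)\},
$$
and we often omit the argument $\lambda$. Every finite list of analytic fields $X_i$ arises in this way, with $U$ a simplex.

A {\it trajectory} is a Lipschitz curve $\gamma$, defined on a compact interval and with values in $K_\lambda$, such that $\dot\gamma\in F_\lambda(\gamma)$ a.e. By measurable selection, these are the solutions of \eqref{sys}. We identify trajectories that differ by a shift of time. A {\it bang arc} is a trajectory that is an integral curve of one of the $X_i$. We denote the duration of $\gamma=(\gamma_1,\gamma_2)$ by $T(\gamma)$, and we set
$$
A(\gamma)\coloneqq\int\gamma_1(t)\,\dot\gamma_2(t)\,dt .
$$
A trajectory $\gamma$ is {\it optimal} if no trajectory with the same initial and final points has a smaller duration. It is {\it strictly optimal} if every other such trajectory has a larger duration. Both properties pass to subarcs, and optimal trajectories are injective.

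\begin{lemma}\label{lem-limit}
Let $\lambda_\nu\to\lambda$, and let $\gamma_\nu$ be trajectories for the parameters $\lambda_\nu$, with bounded durations. Along a subsequence, $\gamma_\nu$ converges uniformly to a trajectory $\gamma$ for the parameter $\lambda$, with $T(\gamma_\nu)\to T(\gamma)$ and $A(\gamma_\nu)\to A(\gamma)$.

Suppose that each $\gamma_\nu$ is a concatenation of at most $N$ arcs, each of which is bang or contained in a set $S_\nu$. Then the same holds for $\gamma$, with $S_\nu$ replaced by the set of cluster points of sequences $x_\nu\in S_\nu$.
\end{lemma}
\begin{proof}
The existence of $\gamma$ is Filippov's compactness theorem \cite{vinter}; here the curves start at time $0$ and are extended by constants. The derivatives converge weakly, so $A$ passes to the limit. For the second part, extract a subsequence along which the junction times converge and the type of each arc is constant.
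\end{proof}

Let $\gamma$ be an optimal trajectory of positive duration contained in $\Int K_\lambda$. Write $\dot\gamma=\sum_i w_iX_i(\gamma)$ with measurable weights $w_i\ge0$ of sum $1$. The Pontryagin Maximum Principle (PMP) \cite{pontry} provides a nowhere vanishing Lipschitz function $p$ such that
\begin{equation}\label{pmp}
\dot p=-\sum_i w_i\,DX_i(\gamma)^{\top}p,\qquad p\cdot\dot\gamma=\max_i\,p\cdot X_i(\gamma)\qquad\text{a.e.}
\end{equation}
Let $L$ be a bound for the norms $\|DX_i\|$ on $\K$. We fix $\tau>0$ such that $L\tau<\pi/4$ and such that the flows of the $X_i$ from points of $\K$ exist up to time $\tau$. Since $|\dot p|\le L|p|$, we have:
\begin{equation}\label{turn}
\text{if } T(\gamma)\le\tau, \text{ then any two values of $p$ make an angle less than } \pi/4 .
\end{equation}

\subsection{Canonical trajectories}

For the system $\dot x=(1,u)$, $|u|\le1$, every trajectory is optimal. A bound on the number of arcs can therefore hold only for a selection of optimal trajectories. In the plane there is a natural one.

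\begin{lemma}\label{lem-canon}
Suppose that some trajectory goes from $a$ to $b$. Among the optimal trajectories from $a$ to $b$, exactly one minimizes $A$.
\end{lemma}
\begin{proof}
Existence follows from Lemma \ref{lem-limit}. Let $\gamma\ne\tilde\gamma$ be two minimizers, defined on $[0,T]$. If $\gamma(s)=\tilde\gamma(\tilde s)$, then $s=\tilde s$, since both numbers equal the minimal time from $a$ to that point. Hence, over a component of the set $\{t\;;\;\gamma(t)\ne\tilde\gamma(t)\}$, the two subarcs form a rectifiable Jordan curve. By Green's formula, their values of $A$ differ by the enclosed area, which is positive. Replacing the subarc with the larger value by the other one gives an optimal trajectory with a smaller value of $A$, a contradiction.
\end{proof}

\begin{definition}
The trajectory given by Lemma \ref{lem-canon} is the {\rm canonical trajectory} from $a$ to $b$.
\end{definition}

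Since $T$ and $A$ are additive, subarcs of canonical trajectories are canonical.

\subsection{Subanalytic and definable sets}

From now on, {\it subanalytic} means globally subanalytic, that is, definable in the structure $\R_{\rm an}$. The word {\it definable} refers to the larger structure $\R_{\rm an,exp}$. Both classes are closed under first-order definitions, and both structures are o-minimal. We use the following facts, which hold in either class \cite{vdd,vddm1,vddm2}.
\begin{itemize}
\item[(F1)] Given finitely many definable sets and functions, there is a finite cylindrical partition of the ambient space into definable analytic cells, such that each set is a union of cells and each function is analytic on each cell of its domain. With the parameters as first coordinates, this decomposes all the fibres of a definable family into a bounded number of cells. In particular, the finite fibres have bounded cardinality.
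\item[(F2)] A non-empty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A definable function of one variable has one-sided limits in $[-\infty,+\infty]$.
\item[(F3)] A definable family of non-empty sets has a definable selection.
\item[(F4)] Let $S^1,\dots,S^k$ be definable subsets of a definable set $S\subset\R^d\times\R^2$. Then $\R^d$ has a finite definable partition such that, for $\lambda,\lambda'$ in the same part, some homeomorphism $S_\lambda\to S_{\lambda'}$ maps each $S^j_\lambda$ onto $S^j_{\lambda'}$.
\end{itemize}
Two further facts concern subanalytic functions.
\begin{itemize}
\item[(F5)] If $\varphi(y,s)$ is subanalytic and is integrable in $s\in\R$ for each $y$ in a subanalytic set, then $y\mapsto\int\varphi(y,s)\,ds$ is definable on this set, see \cite{clr} and \cite[Theorem 1.3]{cm}.
\item[(F6)] A subanalytic function of $s>0$ is given near $0$ by a convergent Puiseux series \cite{vddm2}.
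\end{itemize}
The flow of each $X_i$ is analytic on a neighbourhood of $\K\times[0,\tau]$, so its restriction to this set is subanalytic. Thus the bang arcs of duration at most $\tau$ form a subanalytic family.

\section{Local structure of strictly optimal trajectories}\label{sec-local}

We first work under two additional hypotheses: all directions of motion are allowed, and there are no ties. They will be removed in Section \ref{sec-proof} by a perturbation. This is possible because all our bounds are uniform in the parameters. Consider the subanalytic set
$$
\Lambda^\circ\coloneqq\{\lambda\in\Lambda\;;\;0\in\Int F_\lambda(x)\text{ for all }x\in K_\lambda\}.
$$

\begin{definition}
We denote by $\Sc$ the class of strictly optimal trajectories, of duration at most $\tau$, whose parameter $\lambda$ lies in $\Lambda^\circ$.
\end{definition}

\subsection{Bands, edges and nodes}

Consider the following functions on $\K$, for all $i,j,k$:
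\begin{equation}\label{list}
\begin{gathered}
\text{the two components of } X_j-X_i,\qquad \det(X_j-X_i,X_k-X_i),\\
\delta_{ij}\coloneqq\det(X_j-X_i,[X_i,X_j]).
\end{gathered}
\end{equation}
For one input, $\{\delta_{12}=0\}$ is the usual singular locus. We fix a subanalytic cylindrical decomposition of $\R^d\times\R^2$ into analytic cells, in the order $(\lambda,x_1,x_2)$, such that $\K$ is a union of cells and each function \eqref{list} has a constant sign ($-$, $0$ or $+$) on each cell of $\K$.

For a given $\lambda$, finitely many vertical lines, the {\it walls}, cut the plane into open strips. Each strip is cut by finitely many disjoint analytic graphs $x_2=\xi(x_1)$ into open {\it bands}. The {\it nodes} are the cells reduced to a point, together with the finite limits of the graphs on the walls. The {\it edges} are those graphs, and those components of the walls minus the nodes, that are contained in $K_\lambda$. The number of all these objects is uniformly bounded. We parametrize an edge $E$ by a map $e:I\to E$, where $I$ is an open interval. The variable is $x_1$ for a graph and $x_2$ for a vertical edge.

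Let $\Sigma^0_\lambda$ be the union of the edges and of the nodes lying in $K_\lambda$. It is a compact set of dimension at most one, and it depends subanalytically on $\lambda$. Near a point of an edge $E$, the complement of $E$ lies in two bands, one on each side, and these bands are the same all along $E$. Hence either $E\subset\Int K_\lambda$, or one of the two bands is disjoint from $K_\lambda$. In the second case we call $E$ a {\it boundary edge}.

\begin{lemma}\label{lem-band}
If $\gamma\in\Sc$ lies in a band, except possibly for its endpoints, then $\gamma$ is a concatenation of at most $r+1$ bang arcs.
\end{lemma}
\begin{proof}
By exhaustion of the time interval, we may assume that all of $\gamma$ lies in a band $C$. The signs of the functions \eqref{list} determine which of the $X_i$ coincide, which are vertices of the polygon $F_\lambda(x)$, and which pairs form its sides. These data are therefore constant on $C$. We keep one field for each vertex and apply the PMP to this system on $C$.

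Let $[X_i(x),X_j(x)]$ denote a side of the polygon, oriented counterclockwise. Call a time $t$ {\it critical} for this side if $p(t)$ is an outer normal to it, that is,
\begin{equation}\label{normal}
p(t)=-c(t)\,(X_j-X_i)^\perp(\gamma(t))
\end{equation}
with $c(t)>0$. Near a time that is critical for no side, $\gamma$ is a bang arc. Near a time $t_0$ that is critical for our side, only the weights $w_i$ and $w_j$ can be non-zero. The function $\phi\coloneqq p\cdot(X_j-X_i)(\gamma)$ is then of class $C^1$ near $t_0$, with
$$
\dot\phi=p\cdot[X_i,X_j](\gamma),\qquad\text{so that}\qquad \dot\phi(t_0)=-c(t_0)\,\delta_{ij}(\gamma(t_0)).
$$

Suppose first that $\delta_{ij}\neq0$ on $C$. At any zero $t$ of $\phi$, equation \eqref{normal} holds with some $c(t)\ne0$. The vector $X_j-X_i$ stays in one closed quadrant on $C$, and $p(t)\cdot p(t_0)>0$ by \eqref{turn}. Hence $c(t)>0$. Thus every zero of $\phi$ is critical for this side, and $\dot\phi$ has the same strict sign at all these zeros. It follows that $t_0$ is the only one.

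Suppose now that $\delta_{ij}=0$ on $C$. The fields $X_i$ and $X_j$ are independent because $0\in\Int F_\lambda$. The clock form $\omega$, defined by $\omega(X_i)=\omega(X_j)=1$, satisfies $d\omega(X_i,X_j)=-\omega([X_i,X_j])=0$, so it is closed. Using first integrals, choose coordinates $(y_1,y_2)$ on a small rectangle in $C$ around $\gamma(t_0)$, such that $X_i$ and $X_j$ are positive multiples of $\partial_{y_1}$ and $\partial_{y_2}$. In this rectangle, a trajectory that uses only $X_i$ and $X_j$ has duration $\int\omega$, which depends only on its endpoints. Both coordinates are nondecreasing along $\gamma$ on a small interval around $t_0$. If neither were constant there, the two broken paths, $X_i$ followed by $X_j$ and $X_j$ followed by $X_i$, would be distinct trajectories with the same endpoints and duration as this subarc. This contradicts strict optimality. So $\gamma$ is a bang arc near $t_0$.

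Each side thus accounts for at most one switching time, and there are at most $r$ sides.
\end{proof}

\subsection{Trajectories near an edge}

Let $\lambda\in\Lambda^\circ$. The gauge $\|v\|_x\coloneqq\min\{c\ge0\;;\;v\in cF_\lambda(x)\}$ is continuous on $K_\lambda\times\R^2$, sublinear in $v$, and positive for $v\ne0$. An {\it edge arc} is a trajectory that moves monotonically along an edge with $\|\dot\gamma\|_\gamma=1$. The edge arc from $e(a)$ to $e(b)$ has duration
$$
\ell(a,b)\coloneqq\int_a^b\|e'(s)\|_{e(s)}\,ds\quad(a\le b),\qquad
\ell(a,b)\coloneqq\int_b^a\|-e'(s)\|_{e(s)}\,ds\quad(b\le a).
$$
An optimal trajectory contained in an edge is injective, hence monotone, and so it is an edge arc.

Bang arcs and edge arcs are called {\it elementary}. By (F5), $\ell$ is a definable function of $(\lambda,a,b)$. Consequently, for each $k$, the concatenations of at most $k$ elementary arcs, with $\lambda\in\Lambda^\circ$ and total duration at most $\tau$, form a definable family. It is parametrized by $\lambda$, the initial point, and the types and durations of the arcs.

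Over short distances, edge arcs are almost optimal. More precisely, given a compact interval $J\subset I$ and $\kappa>0$, there is $\rho>0$ such that every trajectory $\gamma$ from $e(a)$ to $e(b)$, with $a,b\in J$, satisfies
\begin{equation}\label{short}
T(\gamma)\le\rho\quad\Longrightarrow\quad\ell(a,b)\le(1+\kappa)\,T(\gamma).
\end{equation}
Indeed, as $T(\gamma)\to0$ we have $|b-a|\to0$, and by continuity and sublinearity of the gauge,
$$
\ell(a,b)=(1+o(1))\,\|e(b)-e(a)\|_{e(a)}\le(1+o(1))\int\|\dot\gamma\|_{e(a)}\,dt\le(1+o(1))\,T(\gamma).
$$

Consider now the edge arc from $e(a)$ to $e(b)$, together with all the trajectories from $e(a)$ to $e(b)$ that have duration at most $\tau$ and consist of at most $r+1$ bang arcs. Let $\theta(a,b)$ be the least of their durations. It is attained by Lemma \ref{lem-limit}. A point $e(s_0)$ is called {\it ordinary} if
\begin{equation}\label{triangle}
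\theta(a,c)\le\theta(a,b)+\theta(b,c)
\end{equation}
for all $a,b,c$ in some neighbourhood of $s_0$.

\begin{lemma}\label{lem-ordinary}
For $\lambda\in\Lambda^\circ$, the number of non-ordinary points of an edge is uniformly bounded.
\end{lemma}
\begin{proof}
These points form a definable family, so it suffices to show that there are finitely many for each $\lambda$. We have $0<\theta\le\ell$ off the diagonal of $I^2$. By \eqref{short}, $\theta(a,b)/\ell(a,b)\to1$ as $|b-a|\to0$, locally uniformly.

By (F1), there is a definable set $Z\subset I^2$ of dimension at most one, disjoint from the diagonal, with the following property: outside $Z$ and the diagonal, $\theta$ is of class $C^2$ and the signs of $\partial_1\theta$, $\partial_2\theta$, $\partial_1\partial_2\theta$ are locally constant. By (F2), $\overline Z$ meets the diagonal in a finite set. Let $(s_0,s_0)\notin\overline Z$, and let $J$ be an interval around $s_0$ with $J^2\cap Z=\emptyset$. The three signs are constant on each of the triangles $\{a<b\}$ and $\{a>b\}$ of $J^2$. We show that \eqref{triangle} holds on $J$.

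Since $\theta$ is positive and tends to $0$ at the diagonal, $\theta(a,b)$ increases when either argument moves away from the other. This gives \eqref{triangle} when $b$ does not lie strictly between $a$ and $c$. For $a<b<c$, we have
$$
\theta(a,b)+\theta(b,c)-\theta(a,c)=\lim_{\eps\to0^+}\int_a^{b-\eps}\!\!\int_{b+\eps}^{c}\partial_1\partial_2\theta(s,s')\,ds'\,ds .
$$
So either \eqref{triangle} holds for all such triples, or the reverse inequality holds for all of them. In the second case, finer and finer subdivisions of $[a,c]$ give $\theta(a,c)\ge\ell(a,c)$. Then $\theta=\ell$ on the triangle, and \eqref{triangle} holds with equality. The case $a>b>c$ is symmetric.
\end{proof}

Let $P_\lambda$ be the set of all nodes and all non-ordinary points of edges. Its cardinality is uniformly bounded.

\begin{proposition}\label{prop-finite}
Every $\gamma\in\Sc$ that avoids $P_\lambda$ is a finite concatenation of elementary arcs.
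\end{proposition}
\begin{proof}
By compactness, it is enough to prove this near each time $t_0$. By Lemma \ref{lem-band}, we may assume that $\gamma(t_0)=e(s_0)$ is an ordinary point of an edge. Let $J$ be a compact neighbourhood of $s_0$ on which \eqref{triangle} holds. Let $W$ be a compact interval, which is a neighbourhood of $t_0$ in the domain of $\gamma$, such that $\gamma(W)\cap\Sigma^0_\lambda\subset e(J)$. On the compact set $W_0\coloneqq W\cap\gamma^{-1}(\Sigma^0_\lambda)$, write $\gamma(t)=e(s(t))$. On each component of $W\setminus W_0$, the trajectory consists of at most $r+1$ bang arcs, by Lemma \ref{lem-band}. It remains to study $\gamma$ between $t'\coloneqq\min W_0$ and $t''\coloneqq\max W_0$.

Let $\kappa>0$, and let $\rho$ be as in \eqref{short}. Choose points $t'=t_1<\dots<t_q=t''$ of $W_0$ such that each interval $(t_j,t_{j+1})$ either has length at most $\rho$ or is a component of $W\setminus W_0$. For instance, take for $t_{j+1}$ the last point of $W_0$ in $(t_j,t_j+\rho]$ if there is one, and the next point of $W_0$ otherwise. In both cases,
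$$
\theta(s(t_j),s(t_{j+1}))\le(1+\kappa)(t_{j+1}-t_j),
$$
by \eqref{short} or by the definition of $\theta$. We sum over $j$, use \eqref{triangle}, and let $\kappa\to0$. This gives $\theta(s(t'),s(t''))\le t''-t'$. The left-hand side is the duration of a finite concatenation of elementary arcs from $\gamma(t')$ to $\gamma(t'')$. By strict optimality, this concatenation is $\gamma|_{[t',t'']}$.
\end{proof}

\section{Bridges and the uniform bound}\label{sec-bridges}

Proposition \ref{prop-finite} gives no control on the number of arcs as the trajectory approaches $P_\lambda$, or as $\lambda$ varies. This section provides that control.

\subsection{Bridges and their depth}

The {\it test curves} are the horizontal lines, the vertical lines, and the vertical translates of the non-vertical edges (including these edges). They form a definable family. A test curve $E$ is the graph of a continuous function over an open interval of one coordinate axis. We call this coordinate the {\it abscissa} on $E$. The {\it strip} of $E$ is the set of points of the plane lying over this interval. The curve $E$ cuts its strip into two {\it sides}.

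We borrow the word bridge from \cite{bc}, but we allow a bridge to contain several arcs and require it to end on the curve from which it starts.

\begin{definition}
A {\rm bridge} over a test curve $E$ is an injective trajectory of positive duration that lies in the strip of $E$ and meets $E$ exactly at its two endpoints. Its {\rm base} is the open interval bounded by the abscissae of these endpoints. The {\rm depth} of a finite set of bridges over $E$ is the largest number of them whose bases have a common point.
\end{definition}

The union of $E$ and one of its sides is homeomorphic to a closed half-plane. By Jordan's theorem, we get:
\begin{equation}\label{cross}
\begin{array}{c}
\text{two bridges on the same side of $E$, whose four endpoints are distinct}\\
\text{and alternate along $E$, meet at a point outside $E$.}
\end{array}
\end{equation}

A trajectory can have many bridges over $E$ in two ways. It can oscillate along $E$, and then the depth is small. It can also wind around a point, and then the depth is large. Over short times, the PMP excludes the second behaviour.

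\begin{lemma}\label{lem-mono}
Let $\gamma\in\Sc$ be contained in $\Int K_\lambda$. Then either for every vertical line $E$, or for every horizontal line $E$, the subarcs of $\gamma$ that are bridges over $E$ have pairwise disjoint bases.
\end{lemma}
\begin{proof}
By \eqref{turn}, one component of $p$ never vanishes. Suppose that $p_2>0$; the other cases are symmetric. The maximum in \eqref{pmp} is continuous in $t$, and it is positive because $0\in\Int F_\lambda$. With $\chi\coloneqq-p_1/p_2$, there is therefore $c>0$ such that $\dot\gamma_2-\chi\dot\gamma_1\ge c$ a.e. The map $\gamma$ is a homeomorphism onto its image. By Tietze's theorem and smoothing, there is a smooth compactly supported function $\tilde\chi$ on $\R^2$, with $\tilde\chi\circ\gamma$ so close to $\chi$ that
$$
\dot\gamma_2-\tilde\chi(\gamma)\,\dot\gamma_1\ge c/2\qquad\text{a.e.}
$$
Let $\psi(x)$ be the value at $x_1=0$ of the solution of $dx_2/dx_1=\tilde\chi(x_1,x_2)$ through the point $x$. Then $\psi$ is smooth, $\partial_2\psi>0$ and $\partial_1\psi=-\tilde\chi\,\partial_2\psi$. Hence $\psi\circ\gamma$ is strictly increasing. On a vertical line, $\psi$ increases with $x_2$. So $\gamma$ visits the points of any vertical line in increasing order of $x_2$, and the result follows.
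\end{proof}

\subsection{The counting inequality}

To exclude oscillations, we need a mean value property of definable sets. For $z,z'\in\R^q$, write $z\prec z'$ if $z_i<z_i'$ for all $i$. An {\it antichain} is a set that contains no pair $z\prec z'$. An {\it ascending arc} is a $C^1$ curve along which all the coordinates have positive derivative.

\begin{lemma}\label{lem-anti}
Consider a definable family of subsets of $\R^q$, each of dimension at most two and containing no ascending arc. There is an integer $M$ such that each set of the family is a union of at most $M$ antichains.
\end{lemma}
\begin{proof}
The decompositions below can be made in families by (F1), so that the number of pieces is bounded. We describe them for one set $D$.

If $\dim D\le1$, split $D$ into points and $C^1$ arcs along which the derivative of each coordinate has a constant sign. None of these arcs is ascending in either direction, so each is an antichain.

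Let $\dim D=2$. By the first case, we may discard definable subsets of dimension at most one. So we may assume that $D$ is a connected $C^1$ surface. No tangent vector of $D$ has all its coordinates positive. By the separation theorem, at each point of $D$, the convex hull of the forms $dz_1,\dots,dz_q$ restricted to the tangent plane contains $0$. Let $J$ be an index set of least cardinality for which there is a relation
\begin{equation}\label{gordan}
\sum_{i\in J}c_i\,dz_i=0,\qquad c_i>0,\qquad J\neq\emptyset .
\end{equation}
By Carath\'eodory's theorem, $|J|\le3$. After a further decomposition, we may assume that the same $J$ serves at all points of $D$, and that $J=\{1,\dots,|J|\}$.

If $|J|=1$, then $z_1$ is constant on $D$, and $D$ is an antichain.

If $|J|=2$, the map $(z_1,z_2)$ has constant rank one on $D$, and the image of its differential is a line of negative slope. The image of $D$ is then a countable union of graphs of decreasing $C^1$ functions. It has dimension one and contains no ascending arc. By the first case it is a finite union of antichains, and their preimages in $D$ are antichains.

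If $|J|=3$, then $dz_1$ and $dz_2$ are independent. Otherwise the three forms would be collinear, and a smaller $J$ would do. So $(z_1,z_2)$ is a local diffeomorphism on $D$, and its fibres are finite. After a further decomposition, $D$ is the graph of a $C^1$ map over an open cell
$$
C=\{(z_1,z_2)\;;\;\alpha<z_1<\beta,\ l_-(z_1)<z_2<l_+(z_1)\},
$$
where each of $l_\pm$ is either infinite or a monotone $C^1$ function. By \eqref{gordan}, $z_3$ is a function on $C$ with negative partial derivatives. Let $(x,y)\prec(x',y')$ be two points of $C$. On $[x,x']$, set $\tilde l_-\coloneqq\max(l_-,y)$ and $\tilde l_+\coloneqq\min(l_+,y')$. Both functions are nondecreasing: if $l_-$ is nonincreasing then $\tilde l_-=y$, and if $l_+$ is nonincreasing then $\tilde l_+=y'$. The inequalities $l_-<y'$ and $y<l_+$ hold at $x$ and at $x'$, hence on $[x,x']$. Thus $\tilde l_-<\tilde l_+$. The graph of $(\tilde l_-+\tilde l_+)/2$, completed by two vertical segments, is a piecewise $C^1$ path in $C$ from $(x,y)$ to $(x',y')$ along which both coordinates are nondecreasing. So $z_3$ is smaller at $(x',y')$ than at $(x,y)$, and $D$ is an antichain.
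\end{proof}

A finite concatenation $\gamma$ of elementary arcs is definable. Hence only finitely many of its subarcs are bridges over a given test curve. Their time intervals have disjoint interiors.

\begin{proposition}\label{prop-count}
For every integer $k\ge1$, there is a constant $M_k$ with the following property. Let $\gamma\in\Sc$ be a concatenation of $n$ elementary arcs, let $E$ be a test curve, and let $\B$ be a set of subarcs of $\gamma$ that are bridges over $E$. If $\B$ has depth $h$, then
\begin{equation}\label{count}
|\B|\le1+\frac{2n}{k}+M_k\,h .
\end{equation}
\end{proposition}
\begin{proof}
{\it Step 1: a definable family of minimizers.} Fix $\lambda\in\Lambda^\circ$ and $E$. A {\it link} is an injective trajectory $\sigma$ of duration at most $\tau$ such that:
\begin{itemize}
\item[(a)] $\sigma$ is a concatenation of at most $k$ elementary arcs;
\item[(b)] $\sigma$ begins with a bridge over $E$ and ends with another bridge over $E$;
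\item[(c)] for $s<t$, the only concatenation of at most $k$ elementary arcs that goes from $\sigma(s)$ to $\sigma(t)$ in time at most $t-s$ is $\sigma|_{[s,t]}$.
\end{itemize}
These conditions are first-order, so the links form a definable family, jointly in $(\lambda,E)$. They have the following property:
\begin{equation}\label{rigid}
\text{two links that pass through $P$ and later through $Q$ coincide from $P$ to $Q$.}
\end{equation}
Indeed, one of the two subarcs is at least as fast as the other, and (c) applies to the other link.

Fix the side of the first bridge and the side of the last bridge; there are four choices. To a link with these sides we associate the point $(a,b,a',b')\in\R^4$, where $a,b$ are the abscissae of the initial and final points of its first bridge, and $a',b'$ are those of its last bridge. Let $D$ be the set of these points. Let $\tilde D$ be its image under the map $(a,b,a',b')\mapsto(a,b,-a',-b')$. By \eqref{rigid}, a link is determined by $(a,b')$. So $\dim D\le2$.

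{\it Step 2: neither $D$ nor $\tilde D$ contains an ascending arc.} Otherwise, take two links corresponding to distinct and sufficiently close points of such an arc. From one to the other, $a$ and $b$ move slightly in a common direction, and so do $a'$ and $b'$. Since $a\ne b$, the endpoints of the two first bridges alternate along $E$. By \eqref{cross}, these bridges meet at a point $P\notin E$. In the same way, the two last bridges meet at a point $Q\notin E$. By \eqref{rigid}, the links coincide from $P$ to $Q$. In particular, they have the same first return to $E$ after $P$, that is, the same value of $b$. This is a contradiction.

By Lemma \ref{lem-anti}, each of $D$ and $\tilde D$ is a union of at most $M$ antichains, where $M$ is independent of $\lambda$ and $E$. Taking intersections, we sort all links into at most $4M^2$ classes. The links of one class have the same sides, and they give an antichain both in $D$ and in $\tilde D$.

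{\it Step 3: counting.} List the bridges of $\B$ in chronological order as $B_1,B_2,\dots$. For $j<|\B|$, let $\sigma_j$ be the subarc of $\gamma$ from the beginning of $B_j$ to the end of $B_{j+1}$. If $\sigma_j$ violates (a), then at least $k$ of the $n-1$ junction times of $\gamma$ are interior to it. Each time is interior to at most two of the $\sigma_j$. So at most $2n/k$ of the $\sigma_j$ violate (a). All the others are links, since $\gamma$ is strictly optimal.

Let $\sigma_j\ne\sigma_l$ be links of the same class. We claim that the bases of $B_j$ and $B_l$ meet, or the bases of $B_{j+1}$ and $B_{l+1}$ meet. Suppose not, and say that the base of $B_j$ precedes that of $B_l$ along $E$. Then $a_j\le a_l$ and $b_j\le b_l$, and these inequalities are strict because $\gamma$ is injective. Likewise, $a_l'-a_j'$ and $b_l'-b_j'$ are non-zero and have the same sign. The two points are then comparable for $\prec$ in $D$ or in $\tilde D$. This proves the claim.

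Among $\nu$ open intervals such that no point lies in more than $h$ of them, there are at most $\nu(h-1)$ intersecting pairs. To see this, order the intervals by their left endpoints, and note that each meets at most $h-1$ earlier ones. If a class contains $\nu\ge1$ of the $\sigma_j$, the claim therefore gives $\nu(\nu-1)/2\le2\nu(h-1)$, so $\nu\le4h$. This proves \eqref{count} with $M_k\coloneqq16M^2$.
\end{proof}

\subsection{Proof of the uniform bound}\label{sec-proof}

\begin{proposition}\label{prop-strict}
There is an integer $N_1$ such that every $\gamma\in\Sc$ is a concatenation of at most $N_1$ arcs, each of which is bang or contained in $\Sigma^0_\lambda$.
\end{proposition}
\begin{proof}
Suppose first that $\gamma$ avoids $P_\lambda$. Let $n$ be the least number of elementary arcs of which it is a concatenation. It is finite by Proposition \ref{prop-finite}. A {\it contact} of $\gamma$ with a set $S$ is a connected component of $\gamma^{-1}(S)$. Since $\gamma$ avoids the nodes, each contact with $\Sigma^0_\lambda$ is a contact with one edge. It is a single time, or a compact interval on which $\gamma$ is an edge arc. If $\gamma$ has $c$ contacts with $\Sigma^0_\lambda$, Lemma \ref{lem-band} gives
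\begin{equation}\label{nc}
n\le c+(r+1)(c+1).
\end{equation}
In Steps 1 and 2, we bound $n$ by contradiction. We consider a sequence of such trajectories, with possibly different parameters, along which $n\to\infty$. The symbol $o(n)$ refers to this sequence and is uniform over the test curves concerned. Since $k$ is arbitrary in \eqref{count}, we have:
\begin{equation}\label{small}
\text{a set of bridges of $\gamma$ over a test curve that has depth $o(n)$ has $o(n)$ elements.}
\end{equation}

{\it Step 1: trajectories contained in $\Int K_\lambda$.} Suppose that $h$ bridges of $\gamma$ over a non-vertical test curve have a point $s$ in all their bases. Each of them has its endpoints strictly on opposite sides of the line $x_1=s$. So $\gamma$ has at least $h$ contacts with this vertical line. In the same way, the depth over a vertical line is at most the number of contacts with some horizontal line. Note also that two consecutive contacts with a line are joined by a bridge over that line.

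If Lemma \ref{lem-mono} applies to horizontal lines, then $\gamma$ has $o(n)$ contacts with each horizontal line, by \eqref{small}. Its depth over each vertical line is then $o(n)$. If Lemma \ref{lem-mono} applies to vertical lines, this depth is at most $1$. In both cases, \eqref{small} shows that $\gamma$ has $o(n)$ contacts with each vertical line, and in particular with each wall and each vertical edge.

It follows that the depth of $\gamma$ over a non-vertical edge $E$ is $o(n)$. So $\gamma$ has $o(n)$ bridges over $E$. Between two consecutive contacts with $E$, either $\gamma$ is a bridge over $E$, or it has a contact with one of the two walls that bound the strip of $E$. Hence $\gamma$ has $o(n)$ contacts with $E$. The number of edges is uniformly bounded, so $c=o(n)$, which contradicts \eqref{nc}. Thus $n$ is bounded by a constant $N_0$ for trajectories of $\Sc$ contained in $\Int K_\lambda\setminus P_\lambda$.

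{\it Step 2: contacts with the boundary.} Let $E$ be a boundary edge. Say that $E$ is the graph of $\xi$ and that the band below $E$ is disjoint from $K_\lambda$. The other cases are the same, with vertical lines as test curves if $E$ is vertical. At most two contacts with $E$ contain an end of the time interval. Let $[t',t'']$ be any other contact. The function $y\coloneqq\gamma_2-\xi(\gamma_1)$ vanishes on $[t',t'']$ and is positive just before and just after. For small $\delta>0$, consider $\gamma$ between the last time before $t'$ and the first time after $t''$ at which $y=\delta$. This subarc is a bridge over the test curve $E+(0,\delta)$. As $\delta\to0$, the ends of its base tend to those of the compact interval $\gamma_1([t',t''])$. Since $\gamma$ is injective, these compact intervals are disjoint for different contacts. So, for small $\delta$, we obtain one bridge for each contact, and these bridges have disjoint bases. By \eqref{small}, there are $o(n)$ of them.

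The total number $c'$ of contacts with boundary edges is therefore $o(n)$. Outside these contacts, $\gamma$ lies in $\Int K_\lambda$. On each complementary interval, we remove a short elementary arc at both ends and apply Step 1. This gives $n\le c'+(N_0+2)(c'+1)=o(n)$, a contradiction. Hence $n$ is uniformly bounded for trajectories of $\Sc$ that avoid $P_\lambda$.

{\it Step 3: the general case.} A trajectory $\gamma\in\Sc$ is injective, so it meets $P_\lambda$ at a uniformly bounded number of times. We cut $\gamma$ at these times. Each piece is a limit of subarcs that avoid $P_\lambda$. Since $\Sigma^0_\lambda$ is closed, Lemma \ref{lem-limit} concludes the proof.
\end{proof}

We can now prove our main result. It holds for all $\lambda\in\Lambda$ and requires no uniqueness.

\begin{theorem}\label{thm-main}
Suppose that Assumption \ref{hyp} holds. There are an integer $N$ and a subanalytic set $\Sigma\subset\K$, whose fibres $\Sigma_\lambda$ are compact and of dimension at most one, with the following property. Let $\lambda\in\Lambda$, and suppose that $b$ can be reached from $a$ within $K_\lambda$, in minimal time $T$. Then the canonical trajectory from $a$ to $b$ is a concatenation of at most $N(1+T)$ arcs. Each of them either is a bang arc, or is contained in $\Sigma_\lambda$ and is analytic, with an analytic control, in the interior of its time interval.
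\end{theorem}
\begin{proof}
{\it Step 1: adding the zero field.} Add the zero field to the list of the $X_i$. A trajectory of the new system satisfies $\dot\gamma=\alpha v$, with measurable $\alpha(t)\in[0,1]$ and $v(t)\in F_\lambda(\gamma(t))$. In the time $\int_0^t\alpha$, it becomes a trajectory of the original system. This shortens it unless $\alpha=1$ a.e. So the two systems have the same optimal trajectories, and hence the same canonical ones. These are injective and contain no non-trivial arc of the zero field. In Steps 2 and 3, we may thus assume that the zero field is in the list.

{\it Step 2: a larger family.} For $\eps\in[0,1]$, let $F_{\lambda,\eps}$ be the convex hull of the $X_i$ and of the four constant fields $(\pm\eps,0)$, $(0,\pm\eps)$. Then $F_{\lambda,0}=F_\lambda$. Choose $\eta_0>0$ such that $\eta_0|x_1v_2|\le1/2$ whenever $(\lambda,x)\in\K$ and $v\in F_{\lambda,1}(x)$. For $\eta\in[0,\eta_0]$, the projective map
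$$
v\longmapsto\frac{v}{1+\eta\,x_1v_2}
$$
sends $F_{\lambda,\eps}(x)$ onto the convex hull $F_{\lambda,\eps,\eta}(x)$ of the images of the generating fields. The change of time $d\tilde t=(1+\eta\gamma_1\dot\gamma_2)\,dt$ is a bijection from the trajectories of $F_{\lambda,\eps}$ to those of $F_{\lambda,\eps,\eta}$. It preserves bang arcs and the value of $A$, and the new duration is $T(\gamma)+\eta A(\gamma)$.

The systems $F_{\lambda,\eps,\eta}$, with state constraint $K_\lambda$ and parameter $(\lambda,\eps,\eta)$, satisfy Assumption \ref{hyp}. For $\eps>0$, their velocity sets contain $0$ in their interior. Let $\tau'$, $N_1$ and $\Sigma^0_{\lambda,\eps,\eta}$ be the time, the constant and the sets of Proposition \ref{prop-strict} for this family. Define
$$
\Sigma^1_{\lambda,\eta}\coloneqq\bigcap_{0<\delta<1}\ \overline{\bigcup_{0<\eps<\delta}\Sigma^0_{\lambda,\eps,\eta}},\qquad
\Sigma_\lambda\coloneqq\bigcap_{0<\delta<\eta_0}\ \overline{\bigcup_{0<\eta<\delta}\Sigma^1_{\lambda,\eta}} .
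$$
These are subanalytic families of compact subsets of $K_\lambda$. The set
$$
S\coloneqq\{(\eps,x)\;;\;0<\eps\le1,\ x\in\Sigma^0_{\lambda,\eps,\eta}\}
$$
has dimension at most two, and $\{0\}\times\Sigma^1_{\lambda,\eta}\subset\overline S\setminus S$. By (F2), $\dim\Sigma^1_{\lambda,\eta}\le1$. The same argument then gives $\dim\Sigma_\lambda\le1$.

{\it Step 3: passing to the limit.} Let $\gamma^*$ be the canonical trajectory from $a$ to $b$, and suppose first that $T(\gamma^*)\le\tau'/2$. For an integer $\nu\ge1$, let $m_\nu(\eta)$ be the minimum of $T+\eta A$ over the trajectories of $F_{\lambda,1/\nu}$ from $a$ to $b$. This is the minimal time for $F_{\lambda,1/\nu,\eta}$, and
\begin{equation}\label{upper}
m_\nu(\eta)\le T(\gamma^*)+\eta A(\gamma^*)\le\tau' .
\end{equation}
Each function $m_\nu$ is concave. So, for $\eta\in(0,\eta_0)$ outside a countable set, all of them are differentiable at $\eta$. Fix such an $\eta$. Every minimizer $\gamma$ for $m_\nu(\eta)$ gives a supporting line of $m_\nu$ at $\eta$, and therefore $A(\gamma)=m_\nu'(\eta)$. Thus all minimizers have the same value of $A$. By Lemma \ref{lem-canon}, applied to $F_{\lambda,1/\nu,\eta}$, there is only one. It is strictly optimal for that system, and Proposition \ref{prop-strict} applies to it.

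We return to the original time, in which the durations are at most $2\tau'$, and we let $\nu\to\infty$. Lemma \ref{lem-limit} gives a trajectory $\gamma^\eta$ of $F_\lambda$ from $a$ to $b$. It consists of at most $N_1$ arcs, each bang or contained in $\Sigma^1_{\lambda,\eta}$. By \eqref{upper},
$$
T(\gamma^\eta)+\eta A(\gamma^\eta)\le T(\gamma^*)+\eta A(\gamma^*).
$$
Since $T(\gamma^\eta)\ge T(\gamma^*)$, we get $A(\gamma^\eta)\le A(\gamma^*)$. Now let $\eta\to0$ outside the countable set, and use Lemma \ref{lem-limit} again. The limit $\gamma$ satisfies $T(\gamma)\le T(\gamma^*)$ and $A(\gamma)\le A(\gamma^*)$, so $\gamma=\gamma^*$. Hence $\gamma^*$ consists of at most $N_1$ arcs, each bang or contained in $\Sigma_\lambda$. A canonical trajectory of arbitrary duration $T$ splits into at most $1+2T/\tau'$ canonical trajectories of duration at most $\tau'/2$.

{\it Step 4: the arcs contained in $\Sigma_\lambda$.} We come back to the original list of fields. By (F1) and (F2), $\Sigma_\lambda$ is the disjoint union of a uniformly bounded number of points and of analytic curves that are open in $\Sigma_\lambda$. We call these curves {\it branches}, and we parametrize each by a coordinate, $s\mapsto e(s)$. Let $v^+(s)$ and $v^-(s)$ be the largest and smallest numbers $v$ such that $v\,e'(s)\in F_\lambda(e(s))$, when such numbers exist. By (F1) and (F3), we can subdivide the branches, subanalytically in $\lambda$, so that the following holds on each of them. Either $v^\pm$ are nowhere defined, or each is analytic, has a constant sign, and is realized by a control that is analytic in $s$. We can also arrange that each branch lies in $\Int K_\lambda$ or in $\partial K_\lambda$.

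An optimal trajectory contained in $\Sigma_\lambda$ passes at most once through each of the points. Between these times it stays in one branch, where it is of the form $e(s(t))$ with $s$ strictly monotone. If $s$ increases, then $\dot s\le v^+(s)$ a.e. So $v^+>0$ on the branch, and optimality forces $\dot s=v^+(s)$. If $s$ decreases, then in the same way $\dot s=v^-(s)<0$. In both cases the arc and its control are analytic in the interior of the time interval. The number of arcs has been multiplied by a uniformly bounded factor, and the theorem follows.
\end{proof}

The arcs obtained in Step 4 will be called {\it branch arcs}. A branch arc in $\partial K_\lambda$ is a boundary arc. Along a branch arc in $\Int K_\lambda$ that is not bang, the velocity differs from all the $X_i$ except at isolated times. The maximum in \eqref{pmp} is then attained at more than one vertex, so the arc is singular.

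\begin{corollary}\label{cor-poly}
For all integers $r$ and $q$, there is a number $N(r,q)$ with the following property. Suppose that $X_1,\dots,X_r$ are polynomial fields of degree at most $q$, with coefficients of modulus at most $c$, and that the state is confined to the closed unit disc. Then every canonical trajectory of duration $T$ consists of at most $N(r,q)(1+cT)$ bang, singular and boundary arcs.
\end{corollary}
\begin{proof}
Rescale time so that $c=1$, and take the coefficients as the parameter $\lambda$.
\end{proof}

\begin{remark}\label{rem-ext}
{\rm (i)} Problems without state constraints are covered on compact sets. Indeed, an optimal trajectory remains optimal when the state is confined to a compact subanalytic set containing it. In particular, the question of {\rm\cite{bbls}} recalled in the introduction has a positive answer for analytic sub-Finsler structures with a polyhedral norm in the plane, for minimizers of bounded length in a compact set.

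{\rm (ii)} The theorem applies to free-time problems with a running cost $L_0(\lambda,x,u)$ that is analytic, affine in $u$ and positive on $\K\times U$. It suffices to replace $X_i$ by $X_i/L_0(\cdot,\cdot,u^i)$, and $T$ by the optimal cost.
\end{remark}

\section{Finiteness of the synthesis}\label{sec-synthesis}

Let $\Tg\subset\K$ be a compact subanalytic set, and fix a horizon $T_0>0$. Let $V_\lambda(x)$ be the minimal time needed to reach $\Tg_\lambda$ from $x$ within $K_\lambda$, and set
$$
R_\lambda\coloneqq\{x\in K_\lambda\;;\;V_\lambda(x)\le T_0\}.
$$
For $x\in R_\lambda$, consider the trajectories from $x$ to $\Tg_\lambda$. We minimize successively $T$, then $A$, then the first coordinate of the final point, and then its second coordinate. By Lemmas \ref{lem-limit} and \ref{lem-canon}, this selects exactly one trajectory $\gamma_x$, which is canonical. The first two criteria are additive, and the last two depend only on the final point. Hence
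\begin{equation}\label{tail}
\gamma_{\gamma_x(t)}=\gamma_x(t+\cdot)\qquad\text{for }0\le t\le V_\lambda(x).
\end{equation}
We call the family $(\gamma_x)_{x\in R_\lambda}$ the {\it canonical synthesis}.

\begin{definition}
A point $y$ is an {\rm exit point} if some $\gamma_x$ arrives at $y$ along a non-trivial arc that contains no non-trivial bang arc, and leaves $y$ along a non-trivial bang arc.
\end{definition}

The prior-saturation points of the canonical synthesis are exit points. So are all the other points at which it leaves a non-bang singular or boundary arc for a bang arc.

\begin{theorem}\label{thm-synthesis}
Suppose that Assumption \ref{hyp} holds, that $\Tg\subset\K$ is compact and subanalytic, and that $T_0<\infty$. There is an integer $N'$, independent of $\lambda$, such that the following holds.
\begin{itemize}
\item[{\rm(i)}] The maps $(\lambda,x)\mapsto V_\lambda(x)$ and $(\lambda,x,t)\mapsto\gamma_x(t)$, for $x\in R_\lambda$, are definable. For each fixed $\lambda$, the set $R_\lambda$ and the restriction of $V_\lambda$ to it are subanalytic.
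\item[{\rm(ii)}] The set $R_\lambda$ has a partition into at most $N'$ points, analytic curves and open sets, and $\Tg_\lambda$ is a union of pieces. There is a feedback $u_\lambda:R_\lambda\setminus\Tg_\lambda\to U$ such that every $\gamma_x$ solves \eqref{sys} with the control $u_\lambda(\gamma_x(t))$. On each piece outside $\Tg_\lambda$, the trajectories $\gamma_x$ have the same sequence of bang and branch arcs, and their junction times, $V_\lambda$ and $u_\lambda$ are analytic functions of $x$. If such a piece is open, $u_\lambda$ is constant on it and equal to a vertex of $U$.
\item[{\rm(iii)}] There are at most $N'$ exit points.
\item[{\rm(iv)}] The set $\Lambda$ has a finite definable partition with the following property. For $\lambda,\lambda'$ in the same part, there is a homeomorphism $R_\lambda\to R_{\lambda'}$ that maps $\Tg_\lambda$ onto $\Tg_{\lambda'}$, and each piece in {\rm(ii)} onto a piece with the same sequence of arcs.
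\end{itemize}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{thm-main}, there is an integer $k$ such that every $\gamma_x$ is a concatenation of at most $k$ arcs, each of which is a branch arc or a bang arc of duration at most $\tau$. Let $\mathcal G$ be the family of all such concatenations of duration at most $T_0$. Along a branch arc, time and $A$ are given by the integrals $\int ds/v^\pm$ and $\int e_1e_2'\,ds$. On compact parts of a branch, they are definable by (F5). Their limits at the ends of the branch are then definable too. Along a bang arc, $A$ is an analytic function of $(\lambda,x,t)$ near $\K\times[0,\tau]$. So $\mathcal G$ is a definable family on which $T$ and $A$ are definable. The trajectory $\gamma_x$ is the element of $\mathcal G$ from $x$ to $\Tg_\lambda$ that minimizes our four criteria successively. This is a first-order condition, and the first assertion follows.

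Now fix $\lambda$. The number $V_\lambda(x)$ is the least duration of an element of $\mathcal G$ from $x$ to $\Tg_\lambda$. It therefore suffices to show that the relation ``the solution of $\dot s=v^\pm(s)$ goes from $s_0$ to $s_1$ in a time $t\le T_0$'' is subanalytic on the closure of each branch. This is clear on compact parts of the branch. Consider an end, say $s\to0^+$. By (F6), a substitution $s=y^q$ turns the equation into $\dot y=y^l\varphi(y)$, where $l$ is an integer and $\varphi$ is analytic and non-zero at $0$. If $l\ge0$, this vector field is analytic at $0$, and its flow, for bounded times and within a compact interval, is subanalytic. If $l<0$, the time $\int dy/(y^l\varphi(y))$ is an analytic function of $y$ at $0$. This proves (i).

(ii) By (F3), we can choose definably in $(\lambda,x)$ a description of $\gamma_x$ as an element of $\mathcal G$ with arcs of positive duration. Let $x\notin\Tg_\lambda$. By (F2), $\dot\gamma_x(t)$ has a limit as $t\to0^+$. This limit is the right derivative of $\gamma_x$ at $0$, and it belongs to $F_\lambda(x)$. Let $u_\lambda(x)\in U$ be a definable choice of a control giving this velocity, equal to $u^i$ when the first arc of the description is a bang arc of $X_i$. By \eqref{tail}, the right derivative of $\gamma_x$ at any time $t<V_\lambda(x)$ is the velocity given by the control $u_\lambda(\gamma_x(t))$.

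We now apply (F1) to the set $R\coloneqq\{(\lambda,x)\;;\;x\in R_\lambda\}$, to $\Tg$ and $\Sigma$, to the finitely many sets on which the sequence of arcs is constant, and to the functions $V_\lambda$, $u_\lambda$ and the junction times. The fibres of the cells contained in $R$ form the required partition. An open piece is disjoint from $\Sigma_\lambda$, so the first arc issued from it is bang.

(iii) The exit points form a definable family by (i), so it suffices to show that there are finitely many for each $\lambda$. They lie in $\Sigma_\lambda$. If there were infinitely many, they would fill an open subarc $O$ of a branch. Take $y\in O$, and let $\gamma_x$ arrive at $y$ along an arc that contains no non-trivial bang arc. This arc lies in $\Sigma_\lambda$. Since $O$ is open in $\Sigma_\lambda$, the arc passes through some $y'\in O$ shortly before $y$. As $y'$ is an exit point, \eqref{tail} shows that $\gamma_{y'}$ begins with a bang arc. But $\gamma_{y'}$ is also the part of $\gamma_x$ after $y'$, a contradiction.

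(iv) Apply (F4) to $R$ and to the cells constructed in (ii).
\end{proof}

\begin{remark}
The homeomorphisms in {\rm(iv)} match the pieces and the sequences of arcs issued from them. We do not claim that they map trajectories to trajectories.
\end{remark}

\section{Illustration and sharpness of the results}\label{sec-examples}

We first consider the two models studied in \cite{bc}. In each case, only Assumption \ref{hyp} and the condition on the target have to be checked.

\subsection{A fed-batch reactor with several growth maxima}

The substrate concentration $s$ and the volume $v$ of a fed-batch reactor satisfy
$$
\dot s=-\mu(s)\Big(\frac Mv+s_{in}-s\Big)+\frac{Q_{max}\,u}{v}\,(s_{in}-s),\qquad\dot v=Q_{max}\,u,\qquad u\in[0,1].
$$
We impose $0\le s\le s_{max}$ and $v_{min}\le v\le v_{max}$, and the target is $[0,s_{ref}]\times\{v_{max}\}$, with $s_{ref}\le s_{max}$. Let the growth rate be a sum of $k$ Haldane functions,
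$$
\mu(s)=\sum_{i=1}^k\frac{a_i\,s}{b_i+s+c_is^2}.
$$
We let $M$ range over a compact interval and all the other constants over compact intervals of positive numbers. Saturation for $k=1$ is analysed in \cite{bmm,bc}, and growth rates with two maxima are considered in \cite{bgm}. In general, the singular locus contains all the lines on which $\mu'(s)=0$. These lines appear and merge as the parameters vary, and each may carry a saturation point. For a fixed horizon, Theorem \ref{thm-synthesis} bounds the number of prior-saturation points of the canonical synthesis over the whole parameter set, including near the values where two lines merge. It also shows that the parameter set splits into finitely many regions, on each of which the partition has one topological type.

\subsection{The Bloch equation with a second input}

Consider, on the closed unit disc, the system
$$
\dot x_1=-(\Gamma_2+\kappa u_2)\,x_1-u_1x_2,\qquad\dot x_2=\Gamma_1(1-x_2)+u_1x_1,\qquad(u_1,u_2)\in[-1,1]\times[0,1],
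$$
with the origin as target. Here $\Gamma_1$ and $\Gamma_2$ are the relaxation rates, $u_1$ is the radio-frequency field, and $u_2$ is an adjustable dephasing rate. For $\kappa=0$, this is the MRI model of \cite{bcrv,bc}, in which a bridge joins two components of the singular locus. For $\kappa>0$, the velocity set is a parallelogram that degenerates on the lines $x_1=0$ and nowhere else, and the single-input theory does not apply. Theorem \ref{thm-main}, and Theorem \ref{thm-synthesis} for a fixed horizon, hold uniformly for $(\Gamma_1,\Gamma_2,\kappa)$ in any compact box. The box may contain the value $\kappa=0$ and the values $\Gamma_1=\Gamma_2$.

\subsection{Sharpness}

\paragraph*{Growth in $T$.} Consider $\dot x_1=x_2$, $\dot x_2=-x_1+\lambda u$ with $|u|\le1$ and $\lambda\in[0,1]$, on the disc of radius $3$. For $\lambda=1/(2k)$, the origin is reached from $(1,0)$ in $k$ half-turns. Since $|x|$ varies at a rate at most $\lambda$, the minimal time satisfies $2k\le T\le k\pi$, and the state constraint is inactive. By the PMP, an optimal control is the sign of a sinusoid of period $2\pi$, so it has at least $T/\pi$ arcs. The linear growth in Theorem \ref{thm-main} therefore cannot be improved.

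\paragraph*{Analyticity.} Choose $C^\infty$ functions $\varphi\ge0$ and $y$ such that $0\le y'\le1$ and $\varphi\,(1-y')=0$. Arrange that, in $[0,1]$, intervals where $\varphi>0$ alternate infinitely often with intervals where $y'<1$. Set $\psi\coloneqq y-\varphi'$, and consider
$$
\dot x=\frac{(1,u)}{1+(x_2-\psi(x_1))^2},\qquad|u|\le1 .
$$
The trajectories from $(0,y(0))$ to $(1,y(1))$ are the graphs of the $1$-Lipschitz functions $z$ with these endpoints. Their duration is $1+\int_0^1(z-\psi)^2$. An integration by parts gives
$$
\int_0^1(z-\psi)^2-\int_0^1(y-\psi)^2=\int_0^1(z-y)^2+2\int_0^1\varphi\,(1-z')\ \ge\ \int_0^1(z-y)^2 .
$$
So the graph of $y$ is the only optimal trajectory. It alternates infinitely often between arcs of the singular locus $x_2=\psi(x_1)$ and bang arcs that leave this locus. Thus Theorem \ref{thm-main} fails for $C^\infty$ data.

\paragraph*{Dimension.} Fuller's problem can be written as an analytic single-input minimal time problem in dimension three, whose optimal trajectories switch infinitely often \cite{zb,agrachev}. In its original planar form, with a running cost that vanishes at some points, it shows that positivity is needed in Remark \ref{rem-ext} (ii).

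\section{Conclusion}

For planar analytic control-affine systems with inputs in a polytope, on compact sets and bounded horizons, the canonical synthesis is a finite object whose complexity stays bounded under all degenerations within a compact analytic family. In particular, it has a bounded number of prior-saturation points, which is the finiteness needed by a construction based on the shooting equations of \cite{bc}. Two questions are left open. The first is to estimate $N(r,q)$ in Corollary \ref{cor-poly}, since our proof gives no value for it. The second concerns curved control sets, such as a disc, for which we do not know that the extremal arcs form a definable family near the points where the controlled fields become dependent.

\end{document}
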